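# Training as Soon as the Battery Allows: Near-Tight Minimax Rates for Nonconvex Energy-Harvesting Federated Learning with Long Sessions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In computation-aware energy-harvesting federated learning, each of $N$ clients harvests an energy unit with probability $\delta$ per slot, and a training session takes $b$ slots and $b$ units. Clients that train as soon as they recharge take turns in a nearly cyclic order that drifts at random. We determine, up to logarithmic factors, how fast any algorithm can learn under such a schedule. Consider $L$-smooth nonconvex local losses in unrestricted dimension, with exact gradients, initial gap $\Delta$ and steady-state batteries. After $T$ recharge cycles, where $T\ge b\ge C_0\log(NT)$ for an absolute constant $C_0$, the minimax squared gradient norm is $\widetilde\Theta(L\Delta/(TP^\star))$, with

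$$P^\star=\max\Big\{1,\ \min\Big\{\frac1\delta,\ N^{1/3},\ \Big(\frac Nb\Big)^{1/2},\ \Big(\frac N{b\delta^2}\Big)^{1/5}\Big\}\Big\}.$$

The lower bound allows randomization, arbitrary local updates and any number of pipelined groups. When $b\ge N$, it shows that such schedules gain at most logarithmic factors over synchronous gradient descent. Clients that may store energy attain $\min\{1/\delta,\sqrt N\}$ in place of $P^\star$.

## I. Introduction

Federated learning (FL) on devices powered by harvested energy is limited by how often each device can afford to take part. Many models of energy-harvesting FL (EHFL) let a client finish local training within one slot. Jeong and Pappas [1] instead charge $B$ slots and $B$ energy units for training, and one more of each for the upload. Their protocol, PipeCycle, admits recharged clients to pipelined groups and relays models between the groups.

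Their analysis concerns that one protocol. It leaves open the question behind the design: how fast can one learn when clients train as they recharge, and how does the answer depend on the session length $b=B+1$?

The session length controls how predictable participation is. For $b=1$, recharges are independent across slots. For large $b$, a client recharges about once per *cycle* of $b/\delta$ slots, and its position in the cycle drifts by at most about $b^{-1/2}$ per cycle. The schedule therefore remembers its past for at least about $b$ cycles. Neither the theory of independent sampling nor that of a fixed order describes it.

We determine the minimax rate for this schedule, for smooth nonconvex losses with exact gradients, steady-state batteries and $T\ge b\ge C_0\log(NT)$. Up to logarithms, one cycle is worth $P^\star$ steps of full gradient descent. Each of the four terms in $P^\star$ is decisive in some range of parameters. In this setting the result has three consequences for scheduling.

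1. Long sessions reduce the progress per cycle polynomially, in addition to making the cycle longer. At $b\ge N$ only logarithmic gains over waiting for all clients remain.
2. Parallel relay chains improve the worst-case rate by at most logarithmic factors, since a protocol with a single model attains the bound.
3. Spending energy immediately is costly. For $\delta\le N^{-1/2}$, storing it improves the rate by a factor between $N^{1/6}$ and $N^{1/2}$, up to logarithms.

The upper bound thins the recharge process so that the selected clients behave almost like independent samples. The lower bound builds one fixed objective that learns the drifting order while it is being optimized. The objective reads from the iterate which clients were used, and places the next useful gradient with clients that are unlikely to be ready soon.

These are worst-case results in very high dimension. The gaps are polynomial only when energy is scarce, since $P^\star\le1/\delta$.

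## II. Background and Related Work

### A. Energy Harvesting and Correlated Participation

Güler and Yener [2] give convergence guarantees for scheduling under energy renewal cycles. Jahanbazi et al. [3] combine variance reduction with training that spans several slots. Sun et al. [4] study a minimum separation between participations. Like [1], these works analyze particular protocols. We know of no earlier minimax rate for the participation process generated by long sessions.

### B. Cyclic Participation and Variance Reduction

Cho et al. [5] analyze FedAvg with cyclic groups. Eichner et al. [6] prove a convex lower bound for block-cyclic data, where the objective is chosen with knowledge of the blocks. Here the objective is fixed before the random order exists, and the order keeps changing.

For nonconvex sums, the shuffled variance-reduced methods in [7] guarantee the equivalent of a constant number of gradient steps per pass. With independent sampling, the estimator of SARAH and SPIDER [8], [9] gives about $\sqrt N$ steps per pass. Peng, Tang and Jia [10] showed that this is optimal for individually smooth losses. Their bound allows free access to clients, so it does not detect the recharge process. Our protocol uses that estimator and the normalized steps of [9].

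### C. Lower-Bound Techniques

Randomly rotated chains come from [11], [12]. Tracing the samples behind an answer and then targeting them is the idea of fingerprinting attacks in adaptive data analysis [13], [14], which Livni [15] connected to gradient methods. We also use the argument behind Federer's sets of positive reach [16] and the weighted majority method [17]. The versions we need are proved below.

## III. System Model

There are $N\ge2$ clients, and the objective is $f=\frac1N\sum_if_i$ on $\mathbb R^d$. Each client harvests one unit per slot with probability $\delta\in(0,1]$, independently across clients and slots. Let $X_i$ be the initial charge of client $i$ plus its harvest so far. The client *recharges* whenever $X_i$ reaches a multiple of $b=B+1$.

A *session* takes $b$ slots and $b$ units. During it, the client evaluates $f_i$ and $\nabla f_i$ exactly at up to $B$ adaptively chosen points and reports the results. We measure time in cycles of $b/\delta$ slots, so a session lasts $\delta$ cycles. After $T$ cycles the protocol outputs a point $\hat x$.

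A protocol is specified for every dimension and knows all parameters. Its scheduling decisions and output may depend on a random seed, on the entire harvest sequence and on all finished sessions. A query may depend on the information available when its session started and on earlier answers in that session.

A protocol is **prompt** if each recharge pays for at most one session, which must start within $b$ slots of that recharge. Unused sessions are forfeited. The permitted delay leaves room to form groups. In particular, the schedule of PipeCycle is prompt as long as its group limits never hold a recharged client back for more than $b$ slots.

## IV. A Prompt Protocol with Thinned Participation

Put $\lambda=\log(NT)$ and $P=\lfloor c_0P^\star\rfloor$, where $c_0$ is a small absolute constant. If $P\ge1$, set

$$h=\max\Big\{b,\Big\lceil\frac{\sqrt b}{P\delta}\Big\rceil\Big\},\qquad w=\frac{2Ph\delta}b,\qquad M_0=\lceil bw^2\rceil,\qquad p_0=\frac P{Nh}.$$

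Every session starts at its recharge. The protocol does not use future harvests.

### A. Periods and Epochs

A *period* lasts four cycles. Clients that recharge in its first two cycles report their gradients at the current model $x_0$, which gives $v_0=\nabla f(x_0)$. If a client is missing, the protocol stops and outputs $0$.

The fourth cycle begins with a *window* of $P$ stages. Each stage consists of $h$ sampling slots followed by $b$ waiting slots, so the window lasts at most $w$ cycles. An *epoch* consists of $\lfloor b/4\rfloor$ periods. Consecutive epochs are separated by a pause of $b\lambda$ cycles. If $P=0$, there are no windows or pauses.

### B. Client Selection

A client is *rested* if it has not been selected in the current window or in the previous $M_0-1$ windows of the epoch. Let $\rho_i(s)$ be the probability that client $i$ recharges in slot $s$, given only its own selection history in this epoch. It is computed as if $X_i\bmod b$ were uniform at the start of the epoch.

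A rested client that recharges in a sampling slot $s$ is selected with probability $p_0/\rho_i(s)$, using an independent coin. Lemma 2 shows that this ratio is at most one.

### C. Model Update

For $k=0,\dots,P$, the server sets $x_{k+1}=x_k-\gamma v_k/\|v_k\|$, and does not move if $v_k=0$. For $k\ge1$,

$$v_k=v_{k-1}+\frac1P\sum_{i\text{ selected in stage }k}\big(\nabla f_i(x_k)-\nabla f_i(x_{k-1})\big).\tag{1}$$

The first period starts from $0$, and each later period starts from the last model. If $K$ steps fit into the horizon, then $\gamma=\sqrt{\Delta/(LK)}$. The output is the starting point of a uniformly random step.

## V. Convergence Analysis

**Assumption 1 (Losses).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Steady state).** The initial charges are independent and uniform on $\{0,\dots,b-1\}$.

**Assumption 3 (Long sessions and horizon).** $T$ is an integer and $T\ge b\ge C_0\lambda$, for a sufficiently large absolute constant $C_0$.

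**Theorem 1 (Minimax rate of prompt protocols).** Let Assumptions 2 and 3 hold, and let

$$P^\star=\max\big\{1,\min\{1/\delta,\ N^{1/3},\ (N/b)^{1/2},\ (N/(b\delta^2))^{1/5}\}\big\}.$$

There are absolute constants $c,C>0$ for which the following hold.

(a) On every instance satisfying Assumption 1, the protocol of Section IV achieves, with probability at least $0.9$,
$$\|\nabla f(\hat x)\|^2\le C\lambda\,\frac{L\Delta}{TP^\star}.$$

(b) For every prompt protocol there are a dimension and an instance satisfying Assumption 1 on which, with probability at least $0.9$,
$$\|\nabla f(\hat x)\|^2\ge\frac c{\lambda^6}\,\frac{L\Delta}{TP^\star}.$$

*Proof.* See Appendix B for (a), and Appendices C and D for (b).

Each term reflects a different obstacle.

| Term | Obstacle |
|---|---|
| $1/\delta$ | Only this many consecutive sessions fit into a cycle. |
| $N^{1/3}$ | The clients that shaped the current model have just spent their energy. |
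| $(N/b)^{1/2}$ | The objective can locate a constant fraction of the clients before their positions drift away. |
| $(N/(b\delta^2))^{1/5}$ | Session latency spreads successive samples over distinct positions, whose order then persists. |

For example, if $b=N^{1/4}$ and $\delta=N^{-1/3}$, the last term is strictly smallest and $P^\star=N^{17/60}$.

**Corollary 1 (Value of storing energy).** Let Assumptions 2 and 3 hold, and allow a session to start whenever its client holds $b$ units. Then the bounds of Theorem 1 hold for this larger class with $P^\star$ replaced by $\min\{1/\delta,\sqrt N\}$. The upper bound is attained with batteries of $O(b\lambda)$ units.

*Proof.* See Appendix E.

This corollary serves as a benchmark. Its $\sqrt N$ is the known finite-sum limit [9], [10], and its protocol follows the save-then-spend principle of [18].

**Remark (Empty batteries).** If Assumption 3 holds and $T\ge2b\lambda N^{1/3}$, then Theorem 1 also holds when all batteries start empty, as in [1]. The protocol then begins with a pause. See Appendix E.

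## VI. Conclusions

For long sessions and horizons, we determined up to logarithms the best worst-case nonconvex rate of EHFL protocols that train upon recharge. Long sessions make participation predictable, and a fixed smooth objective can exploit this. Storing a logarithmic number of sessions' worth of energy removes the loss. Sessions shorter than logarithmic length, horizons below $b$ cycles, moderate dimension and sharp rates with gradient noise are not settled here.

## Appendix A. Preliminaries

The letters $c,C$ denote positive absolute constants that may change between lines. The constant $C_0$ is chosen last. A function is *$L$-smooth* if its gradient is $L$-Lipschitz, and second derivatives of such functions are understood almost everywhere. We write $y=y_+-y_-$ for the coordinatewise positive and negative parts, and $\Pi_V$ for the projection onto $V$.

Let $Y\sim\mathrm{Bin}(n,\delta)$ with $\delta\le1/2$ and $\mu=n\delta\ge C$. Stirling's formula and unimodality give

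$$\Pr[Y=k]\ge\frac c{\sqrt\mu}\ \text{ if }|k-\mu|\le\sqrt\mu,\qquad\Pr[Y\equiv k\bmod b]\le\frac1b+\frac C{\sqrt\mu}\ \text{ for all }k.\tag{2}$$

For $0<k<b$ we have $|1-\delta+\delta e^{2\pi\mathrm ik/b}|^2\le1-8\delta/b^2$. Fourier inversion therefore gives

$$d_{\rm TV}(Y\bmod b,\ \text{uniform})\le b\,e^{-4\mu/b^2}.\tag{3}$$

**Lemma 1 (Normalized descent).** Take $K$ normalized steps as in Section IV-C. If $\mathbb E\|v_k-\nabla f(x_k)\|\le2L\gamma$ at every step, then $\|\nabla f(\hat x)\|^2\le CL\Delta/K$ with probability at least $0.95$.

*Proof.* Smoothness gives
$$f(x_{k+1})\le f(x_k)-\gamma\|\nabla f(x_k)\|+2\gamma\|v_k-\nabla f(x_k)\|+L\gamma^2/2.$$
Summing yields $\mathbb E\|\nabla f(\hat x)\|\le6\sqrt{L\Delta/K}$. Apply Markov's inequality. ∎

## Appendix B. Proof of Theorem 1(a)

A client fails to recharge during two given cycles with probability at most $e^{-cb}$. By Assumption 3, all exact gradients are collected with probability at least $0.99$. If $P=0$, then $P^\star\le1/c_0$, and Lemma 1 with $K=\lfloor T/4\rfloor$ finishes the proof.

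Let $P\ge1$. The definitions give

$$P\delta\le c_0,\qquad P^2b\le c_0^2N,\qquad w\le\max\{2P\delta,4/\sqrt b\}\le\tfrac12,\qquad P^3M_0\le4P^5b\delta^2+17P^3\le N.\tag{4}$$

We analyze an ideal run in which the exact gradients are always supplied and the residues $X_i\bmod b$ are redrawn uniformly at the start of each epoch. By (3) and the preceding paragraph, it can be coupled to agree with the real run with probability at least $0.98$.

**Lemma 2 (Thinning).** If client $i$ is rested in sampling slot $s$, then $\rho_i(s)\ge p_0$.

*Proof.* The probability of a recharge $n$ slots after a recharge is
$$u(n)=\delta\Pr[\mathrm{Bin}(n-1,\delta)\equiv-1\bmod b].$$
Suppose the two slots are sampling slots $j$ periods apart, with $1\le j\le b$. The binomial mean is then within $wb+2$ of $4jb-1$. By (2),

$$u(n)\le\frac{C\delta}{\sqrt{jb}},\qquad\text{and}\qquad u(n)\ge\frac{c\delta}{\sqrt{jb}}\ \text{ if }j\ge M_0.$$

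Within one window the mean is at most $b/2$, so Chebyshev's inequality gives $u(n)\le C\delta/b$.

Now induct on $s$. If the client was last selected in slot $s_0$ of this epoch, $j\ge M_0$ periods ago, condition on its history through $s_0$ and put $u_0=u(s-s_0)$. Otherwise let $s_0$ be the start of the epoch, and put $j=b$ and $u_0=\delta/b$. In both cases $u_0$ is the probability of a recharge at $s$, and $u_0\ge c\delta/\sqrt{jb}$.

By induction, the first selection after $s_0$ falls in a given sampling slot $s'<s$ with probability at most $p_0$. Every selection occurs at a recharge. The Markov property therefore gives

$$\Pr[\text{recharge at }s,\text{ no selection in }(s_0,s)]\ge u_0-p_0\sum_{s'}u(s-s')\ge u_0-Cp_0Ph\,\delta\sqrt{j/b}.$$

Since $p_0Ph=P^2/N\le c_0^2/b$ and $j\le b$, the right side is at least $u_0/2\ge c\delta/b$ for small $c_0$. This exceeds $p_0$, because $p_0\le c_0^2\delta/b^{3/2}$. Conditioning on the absence of a selection divides the left side by a number at most one, so $\rho_i(s)\ge p_0$. ∎

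The selection processes of different clients are independent, and the ideal iterates are functions of the selection record alone. Given that record, each rested client is therefore selected in the next sampling slot independently with probability exactly $p_0$.

Each gradient difference in (1) has norm at most $L\gamma$. Compare the contribution of one sampling slot with $(\nabla f(x_k)-\nabla f(x_{k-1}))/h$. The error has two parts.

- Its martingale part has variance at most $Np_0(L\gamma/P)^2=(L\gamma)^2/(Ph)$.
- Its conditional mean has norm at most $L\gamma/h$ times the fraction of clients that are not rested. That fraction has expectation at most $M_0P^2/N$.

Summing over at most $Ph$ slots and using (4),
$$\mathbb E\|v_k-\nabla f(x_k)\|\le L\gamma+L\gamma P^3M_0/N\le2L\gamma.$$
Since $T\ge b$, at least $T/(4b\lambda)$ epochs are completed. Thus $K\ge cTP^\star/\lambda$, and Lemma 1 applies. ∎

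## Appendix C. From Adaptive Challenges to a Fixed Objective

Let $I=\{1,\dots,\lceil N/2\rceil\}$. A *plan* is a deterministic strategy for a game with $D$ rounds and fixed *prices* $P_1,\dots,P_D$. In round $j$, depending on the earlier answers, it names disjoint nonempty *blocks* $H_1,\dots,H_m\subseteq I$ with

$$\frac N{|H_k|\sqrt m}\le P_j\quad\text{for all }k.$$

This implies $P_j\ge\sqrt m$. An *answer* is a subset of $\bigcup_kH_k$ that meets at least $m/2$ blocks. The *cost* of the plan is $\sum_jP_j$.

A run of a protocol *completes* the plan if there are successive legal answers $A_1,\dots,A_D$ and times $0\le t_0\le\dots\le t_D\le T$ such that every client in $A_j$ runs a whole session within $[t_{j-1},t_j]$.

**Theorem 2 (Reduction).** Fix a plan of cost $K$ and any protocol, prompt or not. There is an instance satisfying Assumption 1 on which, with probability at least $0.99$, either the run completes the plan or
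$$\|\nabla f(\hat x)\|^2\ge\frac{cL\Delta}{K\log^5N}.$$

In the construction, clients in a block hold nearly identical gradients with small individual signatures. Descent must follow a tube that magnifies these signatures. The end of the tube identifies a set of contributing clients, and that set determines the next round.

### A. Lemmas for One Round

Fix blocks $H_1,\dots,H_m$ with union $H$. Let $\ell=\lceil C\log N\rceil$, and suppose the price $P$ is at least $\ell$. Fix a smooth nondecreasing function $\varsigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

For $i\in H_k$ put $g_i=\mu_k+\eta e_i$, where $\eta=1/24$ and all the vectors $\mu_k,e_i$ are orthonormal. For $S\subseteq H$ let $V_S=\operatorname{span}\{g_i:i\in S\}$. A vector $v\in V_H$ has orthogonal block components $v_k$. Let $\bar v_k$ be the projection of $v_k$ onto the cone generated by $\{g_i:i\in H_k\}$. Define

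$$\psi(t)=\begin{cases}1,&t\le\frac12,\\1-8(t-\frac12)^2,&\frac12\le t\le\frac34,\\8(t-1)^2,&t\ge\frac34,\end{cases}\qquad J(v)=\sum_k\Big[\psi(\|\bar v_k\|)+8\|v_k-\bar v_k\|^2\Big].$$

Put $J_0=\lfloor m/2\rfloor+\frac12$ and $\Omega=\{J\le J_0\}$. For $i\in H_k$ and each answer $A$, set

$$\theta_i(v)=\frac\pi2\,\varsigma\Big(\frac{4N}{\eta^2}\big(\langle v,g_i\rangle_+^2-\|\bar v_k\|^2\big)\Big),\qquad\kappa_A(v)=\prod_{i\in A}\sin\theta_i\prod_{i\in H\setminus A}\cos\theta_i.$$

The nonnegative vector $\kappa(v)$ lies in the *output space*, which has one coordinate per answer. On the ball $\mathcal B=\{\|v\|\le2\sqrt m\}$, its first two derivatives are bounded by a fixed power of $N$. We choose the constant in $\ell$ so that both are at most $2^\ell$.

**Lemma 3 (Signatures).**

(i) $J$ is $C$-smooth, $\|\nabla J\|\ge4$ on $\{J=J_0\}$, and $\Omega\subseteq\mathcal B$.

(ii) $\|\kappa\|=1$ on $\Omega$.

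(iii) If $v\in V_S$, then $\nabla J(v)\in V_S$, the derivative $D\kappa(v)$ vanishes on $V_S^\perp$, and $\kappa_A(v)=0$ unless $A\subseteq S$.

*Proof.* (i) The $k$th block of $\nabla J$ is
$$\psi'(\|\bar v_k\|)\,\bar v_k/\|\bar v_k\|+16(v_k-\bar v_k).\tag{5}$$
The two summands are Lipschitz and orthogonal. Also $\psi'^2\ge32\operatorname{dist}(\psi,\mathbb Z)$. Subadditivity of the distance to $\mathbb Z$ gives $\|\nabla J\|^2\ge32\operatorname{dist}(J,\mathbb Z)$. Finally, $\|v\|^2\le2m+J(v)/4$.

(ii) Write $\bar v_k=\sum_ia_ig_i$ with $a_i\ge0$. Then
$$\Big(1+\frac{\eta^2}N\Big)\Big(\sum_ia_i\Big)^2\le\|\bar v_k\|^2=\sum_ia_i\langle v,g_i\rangle.$$
If $\|\bar v_k\|>1/2$, some $i\in H_k$ therefore has $\langle v,g_i\rangle_+^2\ge(1+\eta^2/N)\|\bar v_k\|^2$, and so $\theta_i=\pi/2$. On $\Omega$ this happens in at least $m/2$ blocks. The products defining $\kappa_A$ form a unit vector over all subsets of $H$, and they vanish on subsets that are not answers.

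(iii) For $j\in H_k\setminus S$, the vector $\Pi_{V_S}g_j$ is a nonnegative multiple of $\sum_{i\in S\cap H_k}g_i$. Hence the projection of $v_k$ onto the cone of $\{g_i:i\in S\cap H_k\}$ satisfies the optimality conditions for the full cone. Thus $\bar v_k\in V_S$. Moreover
$$\langle v,g_j\rangle\le\langle\bar v_k,g_j\rangle=\sum_ia_i\le\|\bar v_k\|,$$
so $\theta_j$ and its gradient vanish. For $i\in S$ we have $\nabla\theta_i(v)\in V_S$. All three claims follow. ∎

Next define the truncated Gaussian feature map
$$\Phi(v)=e^{-\|v\|^2/2}\big(v^{\otimes n}/\sqrt{n!}\big)_{0\le n\le n_0}.$$
Without truncation its kernel is $e^{-\|v-v'\|^2/2}$, its derivative is an isometry, and its second derivative has norm $\sqrt3$. Hence $\|\Phi\|\le1$, $\|D\Phi\|\le1$ and $\|D^2\Phi\|\le2$. Choose $n_0$ so large that $\|D\Phi(v)\xi\|\ge\|\xi\|/2$ on $2^\ell\mathcal B$. Put $\Phi_j(v)=\Phi(2^jv)$ and

$$\Gamma(s,v)=\big(s,\ v,\ \varsigma(s-1)\Phi_1(v),\dots,\varsigma(s-\ell)\Phi_\ell(v),\ 3\varsigma(s-\ell-1)\kappa(v)\big).$$

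Points of this space are written $z=(s,u,z_1,\dots,z_\ell,y)$, and an output vector $y$ is identified with $(0,\dots,0,y)$. Let
$$\mathcal M=\{\Gamma(s,v)+y:\ s\in\mathbb R,\ v\in\Omega,\ y\ge0\},\qquad q(z)=\operatorname{dist}(z,\mathcal M).$$
Let $Z_S$ be the subspace on which $u\in V_S$, each $z_j\in\bigoplus_nV_S^{\otimes n}$, and $y_A=0$ unless $A\subseteq S$.

**Lemma 4 (Tube).** There is an absolute constant $r_0>0$ such that, on $\{q<r_0\}$, the nearest point $p(z)\in\mathcal M$ is unique and $2$-Lipschitz. If also $z\in Z_S$, then $p(z)\in Z_S$.

*Proof.* Given $s$, let $k$ be the largest $j\le\ell$ with $s\ge j+1$, or $0$ if there is no positive such $j$. On $[s-1,s+1]$ only layers up to $k+2$ are nonzero, where the output counts as layer $\ell+1$. Summing geometric series shows that, in the variables $(s,2^kv)$ with $v\in\mathcal B$, the first two derivatives of $\Gamma$ are bounded there by $C$.

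For $v,v'\in\mathcal B$ and $\epsilon\le1/32$, we claim that
$$\|v-v'\|\le\epsilon\ \text{ and }\ \max_{1\le j\le k}\|\Phi_j(v)-\Phi_j(v')\|\le\epsilon\quad\Longrightarrow\quad2^k\|v-v'\|\le4\epsilon.\tag{6}$$
Indeed, if the conclusion holds at $j-1$, then $t=2^j\|v-v'\|\le1/4$. Taylor's formula gives $\epsilon\ge t/2-t^2\ge t/4$, which is the conclusion at $j$.

Consequently, if $p=\Gamma(s,v)+y$ and $p'=\Gamma(s',v')+y'$ satisfy $\|p-p'\|\le c$, then
$$|s-s'|+2^k\|v-v'\|\le C\|p-p'\|.\tag{7}$$

Let $p$ be a nearest point to $z$. First-order optimality gives
$$\langle z-p,\partial_s\Gamma\rangle=0,\qquad D_v\Gamma^{\top}(z-p)=\tau\nabla J(v),\qquad\langle z-p,y'-y\rangle\le0\ \text{ for }y'\ge0.$$
Here $\tau=0$ unless $J(v)=J_0$, and $0\le\tau\le C2^kq$ by Lemma 3(i). Suppose $y'\ge0$, $v'\in\mathcal B$ and $J(v')\le J_0+C\|v-v'\|^2$. Then $\tau\langle\nabla J(v),v'-v\rangle\le C\tau\|v-v'\|^2$. Taylor's formula and (7) yield
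$$\langle z-p,p'-p\rangle\le Cq\|p-p'\|^2.\tag{8}$$
If $\|p-p'\|>c$, then (8) follows from the Cauchy–Schwarz inequality instead. Adding (8) for two points and their nearest points proves uniqueness and the Lipschitz bound when $r_0$ is small.

Now let $z\in Z_S$, $v'=\Pi_{V_S}v$ and $p'=\Gamma(s,v')+y$. The optimal $y$ vanishes on coordinates $A\not\subseteq S$, so $p'\in Z_S$ by Lemma 3(iii).

Reflection in $V_S$ induces an isometry of the feature space that fixes each $z_j$ and commutes with $\Phi_j$. Thus (6) applies to $v$ and its reflection, with $\epsilon=2q$. It gives $\|p-p'\|\le Cq$.

Since $\nabla J(v')\perp v-v'$, inequality (8) applies to $p'$. Also $D_v\Gamma(s,v')(v-v')$ is orthogonal to $Z_S$, which contains $z-p'$. Taylor's formula and (7) give $\langle z-p',p-p'\rangle\le Cq\|p-p'\|^2$. Adding this to (8) gives $\|p-p'\|^2\le Cq\|p-p'\|^2$. Hence $p=p'$ when $r_0$ is small. ∎

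We now define the losses for one round. The constants $\Lambda$ (large), $r<r_0$ (small), $C_1$ (large) and $C_2$ (large) are absolute and chosen in that order. Set
$$\chi(t)=\psi(\min\{t/r,1\}),\qquad\omega(t)=\int_0^t\varsigma(t'-1)\,dt',\qquad\beta(t)=1-\varsigma(t-1).$$
Let $W\ge0$ be a $C\ell^2$-smooth function supported on $[-3,\ell+4]$ and equal to $\Lambda(s+3)^2$ on $[-3,\ell+3]$, with $W,|W'|\le C\ell^2$.

Let $c_i=Ng_i/(|H_k|\sqrt m)$ for $i\in H_k$, and $c_i=0$ for $i\notin H$. Then $\|c_i\|\le2P$. The average of the $c_i$ is $u^*/\sqrt m$, where $u_k^*$ is the mean of the $g_i$ over $H_k$. Define

$$Q(z)=\frac12\Big(s^2+\frac{\|u\|^2}{\sqrt m}+\sum_j\|z_j\|^2+\|y_-\|^2\Big),$$

$$G_i(z)=-\beta\Big(\frac{\|z\|}{C_1P}\Big)\Big[W(s)\chi(q(z))+\omega(\|y_+\|)+\langle u,c_i\rangle\Big]-C_2\ell^2P,\qquad G=\frac1N\sum_iG_i.$$

**Lemma 5 (One round).**

(i) $G_i$ is $C\ell^2$-smooth and constant outside a ball of radius $CP$. Also $|G_i|\le C\ell^2P^2$ and $\|\nabla G_i\|\le C\ell^2P$.

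(ii) $-C\ell^2P\le G\le0$ and $2G(z)\le\langle\nabla G(z),z\rangle$.

(iii) If $i\in S$ or $i\notin H$, then $\nabla Q$ and $\nabla G_i$ map $Z_S$ into itself.

(iv) If $\|y_+\|\le4P$, then $\|\nabla(Q+G)(z)-e\|\ge c$ for every output vector $e\ge0$.

*Proof.* Parts (i) and (iii) follow from Lemma 4 and $\nabla q=(z-p(z))/q$. For (ii), the nonconstant part of $G$ has size at most $C(\ell^2+P)$, gradient at most $C\ell^2$ and support radius at most $CP$. It suffices to take $C_2$ large.

For (iv), first let $\|z\|\ge C_1P$. Since $\|y_+\|\le4P$, the term $W\chi$ vanishes near $z$. Hence $\|\nabla G\|\le C$, independently of $C_1$. On the other hand, $\|\nabla Q-e\|\ge\|\nabla Q\|\ge C_1-4$.

Now let $\|z\|<C_1P$, and put $E=Q-W\chi(q)-\langle u,u^*\rangle/\sqrt m$. The set $\mathcal M$ is closed under increasing $y$, so $E$ is nonincreasing in every output coordinate. Thus $\nabla_yE$, $-\nabla_y\omega(\|y_+\|)$ and $-e$ are all nonpositive vectors and cannot cancel. If $\|y_+\|\ge2$, the second has norm one. It remains to prove $\|\nabla E\|\ge c$ when $\|y_+\|<2$.

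*Case 1: $s\le1/2$.* If $q\le r/2$, then $\partial_sE=s-W'(s)\le-1$. Suppose $q>r/2$. If $q<r$, the nearest point is $(s,v,0,\dots,0,y_+)$, where $v$ is nearest to $u$ in $\Omega$. Whether or not $q<r$, the gradient in $(z_1,\dots,z_\ell,y)$ therefore has norm at least $\|(z_1,\dots,z_\ell,y_-)\|$.

We are done unless this norm is below $r/4$, in which case $u\notin\Omega$. Taking $v=u$ when $q\ge r$, we then have
$$\nabla_uE=(v-u^*)/\sqrt m+\tau\nabla J(v),\qquad\tau\ge0,\quad J(v)\ge m/2.$$
Let $\hat v_k=\bar v_k/\|\bar v_k\|$, or any unit vector of the cone if $\bar v_k=0$. Formula (5) gives $\langle\nabla J(v),v-\hat v\rangle\ge0$. Since $\psi(t)\le8(t-1)^2$, we have $J(v)\le8\|v-\hat v\|^2$, so $\|v-\hat v\|\ge\sqrt m/4$. Also $\|\hat v-u^*\|\le3\eta\sqrt m=\sqrt m/8$. The component of $\nabla_uE$ along $v-\hat v$ is therefore at least $1/8$.

*Case 2: $s>1/2$.* If $q\ge r$, then $\partial_sE=s$. Suppose $q<r$. Lemma 3(ii) and $\|y_+\|<2$ force $s<\ell+3$. Let $\xi=\partial_s\Gamma$, evaluated at the nearest point. Then $\|\xi\|\le C$, $\xi\perp z-p(z)$, and
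$$\langle\nabla E,\xi\rangle=s+\vartheta-2\Lambda(s+3)\chi(q),\qquad-Cr\le\vartheta\le C.$$
This is at most $-1$ if $\chi\ge1/2$, and at least $1/4$ if $\chi\le1/(56\Lambda)$. In the remaining range, $|\chi'|\ge\chi/r$. The derivative of $E$ along $\nabla q$ is then at least $(s+3)^2/(56r)-C\Lambda(s+3)\ge1$. ∎

### B. Lemmas for the Whole Plan

Raise every price to at least $\ell$. After each round insert one or more *spacer* rounds whose single block is $[N]\setminus I$. Choose their prices by doubling, so that $P_{j+1}\le2P_j$ throughout. Answers to spacers do not affect later blocks. The enlarged plan, whose length we again call $D$, costs at most $C\ell K$.

View this plan as a tree. Nodes at level $j\le D$ pose round $j$, and their children are the answers. Give each such node $a$ its own variable $x_a$ and functions $Q_a,G_{a,i}$ as above. Every nonroot node $a$ corresponds to an output coordinate $y_a$ of its parent. Let $y^j$ collect these coordinates over level $j$, and put $P_{D+1}=1$.

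Choose a smooth positive function $\nu$ with $\nu=1$ on $[0,1]$, such that $t\nu(t)$ is nondecreasing and equals $2$ for $t\ge3$. Give the root amplitude $\alpha_a=1$, and give a node at level $j>1$ amplitude
$$\alpha_a=\nu(\|y^j_+\|/P_j)\,(y_a)_+/P_j.$$
Define
$$F_i(x)=\sum_a\big[Q_a(x_a)+\alpha_a^2G_{a,i}(x_a/\alpha_a)\big],\qquad F=\frac1N\sum_iF_i,$$
where the sum is over nonleaf nodes and the second term is zero if $\alpha_a=0$.

A *state* $\mathbf S$ assigns to each nonleaf node $a$ a subset $S_a$ of the clients in its blocks. The root is *open*. The child $A$ of an open node $a$ is open if $A\subseteq S_a$. We require $S_a=\emptyset$ at nodes that are not open, and put
$$X(\mathbf S)=\bigoplus_{a\text{ open, nonleaf}}Z_{S_a}.$$
A state is *$i$-closed* if $i\in S_a$ at every open node whose blocks contain $i$. Intersections of $i$-closed states are $i$-closed. Since the $g_i$ are linearly independent, $X(\mathbf S)\cap X(\mathbf S')=X(\mathbf S\cap\mathbf S')$.

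**Lemma 6 (The tree).**

(i) Each $F_i$ is $C\ell^2$-smooth, $F(0)\le0$, and $\inf F\ge-C\ell^3K$.

(ii) If $\|y_+^{D+1}\|<1$, then $\|\nabla F\|\ge c$.

(iii) If $\mathbf S$ is $i$-closed, then $\nabla F_i$ maps $X(\mathbf S)$ into itself.

(iv) For some finite $K_0$, each $F_i-\sum_aQ_a$ and its gradient are bounded by $K_0$, and $\langle\nabla F(x),x\rangle\ge-K_0$.

*Proof.* (i) Consider $(t,x)\mapsto(t/P)^2G_i(Px/t)$, extended by zero to $t\le0$. For $t>0$ and $z=Px/t$, its second derivatives are
$$\nabla^2G_i,\qquad\frac{\nabla G_i-\nabla^2G_i\,z}P,\qquad\frac{2G_i-2\langle\nabla G_i,z\rangle+z^\top\nabla^2G_i\,z}{P^2}.$$
By Lemma 5(i) these are at most $C\ell^2$, and the gradient is at most $C\ell^2t_+$. So the function is $C\ell^2$-smooth. The same holds for a sum of such functions over one level, since their variables are disjoint.

The map $y\mapsto\nu(\|y\|/P)y$ has norm at most $2P$, derivative at most $C$ and second derivative at most $C/P$. Composing with it preserves $C\ell^2$-smoothness. The derivative of the composition in $y_a$ vanishes when $y_a=0$, so replacing $y$ by $y_+$ also preserves it. Each variable occurs in at most two levels. The bounds on values follow from Lemma 5(ii), since $\sum\alpha_a^2\le4$ on each level.

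(ii) Take the first $j\ge1$ with $\|y_+^{j+1}\|<P_{j+1}$. Then $\sum\alpha_a^2\ge1$ on level $j$. On level $j+1$ the factor $\nu$ is locally one. By Lemma 5(ii), that level contributes nonpositive derivatives in $y^{j+1}$. For a node at level $j$ with $\alpha_a>0$, this gives
$$\nabla_{x_a}F=\alpha_a\big[\nabla(Q_a+G_a)(x_a/\alpha_a)-e_a\big],\qquad e_a\ge0.$$
Nodes whose positive output has norm above $4P_j\alpha_a$ have total squared amplitude at most $P_{j+1}^2/(16P_j^2)\le1/4$. Apply Lemma 5(iv) to the other nodes and add the squared norms.

(iii) On $X(\mathbf S)$, a node that is not open has $\alpha_a=0$ and $x_a=0$, so it contributes no gradient. Open nodes are covered by Lemma 5(iii). Derivatives through the amplitudes involve only coordinates with $y_a>0$, and these directions lie in $X(\mathbf S)$.

(iv) The tree is finite, and the amplitudes and their derivatives are bounded. Along a ray, the amplitudes at level $j$ are constant once $\|y^j_+\|\ge3P_j$. Each $\nabla G_{a,i}$ has bounded support, and $\langle\nabla Q_a,x_a\rangle\ge0$. ∎

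The next lemma prevents arbitrarily small components of a query from revealing new directions.

**Lemma 7 (Flattening).** Let $\mathcal V$ be a finite family of subspaces closed under intersection. Let $\phi$ be $L_0$-smooth with $\nabla\phi(V)\subseteq V$ for all $V\in\mathcal V$. For every $\epsilon>0$ there are $\varrho>0$ and a $2L_0$-smooth function $\tilde\phi$, uniformly within $\epsilon$ of $\phi$ in value and gradient, such that
$$\tilde\phi(x)=\tilde\phi(\Pi_Vx)\quad\text{whenever }V\in\mathcal V\text{ and }\operatorname{dist}(x,V)<\varrho.$$

*Proof.* Process the subspaces in order of dimension. At $V$, write $t=\operatorname{dist}(x,V)$ and replace the current function $\phi$ by
$$\phi+\zeta(t)\,(\phi\circ\Pi_V-\phi).$$
Here $\zeta$ takes values in $[0,1]$, equals one near zero, vanishes beyond $\varrho'$, and satisfies $|t\zeta'|+|t^2\zeta''|\le\epsilon'$. A slowly varying function of $\log t$ has these properties for any $\varrho',\epsilon'>0$.

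By invariance, $\phi\circ\Pi_V-\phi$ has size $O(L_0t^2)$ and gradient $O(L_0t)$. The smoothness constant therefore grows by a factor $1+O(\epsilon')$. The changes in value and gradient tend to zero with $\varrho'$. The required identity now holds near $V$.

It remains to check the other subspaces $V'\in\mathcal V$. If $V'\supsetneq V$, then $V'$ is unprocessed. At $x\in V'$ the new gradient is a combination of $\nabla\phi(x)$, $\nabla\phi(\Pi_Vx)$ and $x-\Pi_Vx$, so it lies in $V'$.

Otherwise $V\cap V'$ has been processed. If $x$ is within $\varrho'$ of both $V$ and $V'$, then $x$ and $\Pi_Vx$ are close to $V\cap V'$ and have the same projection onto it. For small $\varrho'$ this gives $\phi(\Pi_Vx)=\phi(x)$. Thus nothing changes near $V'$. ∎

### C. Proof of Theorem 2

Apply Lemma 7 to each $F_i$ and the subspaces of the $i$-closed states, with $\epsilon$ much smaller than the constant in Lemma 6(ii). This gives functions $\tilde F_i$ and a common radius $\varrho<1$. Let $d_0$ be the dimension of their domain, and let $U:\mathbb R^{d_0}\to\mathbb R^d$ be a uniformly random isometry. Set

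$$f_i(x)=\beta(\|x\|/R)\,\tilde F_i(U^\top x)+C_3(\|x\|-R/2)_+^2,$$

where $C_3$ is a large absolute constant and $R$ is large compared with $K_0$. By Lemma 6, these functions are $C\ell^2$-smooth and $f(0)-\inf f\le C\ell^3K$.

If $\|x\|>R$, the last term dominates and $\|\nabla f(x)\|\ge1$. If $R/2<\|x\|\le R$, the last term adds an outward radial vector to the gradient. The radial component of the rest is at least $-2K_0/R-\epsilon$, so the addition reduces the norm by at most $2K_0/R+\epsilon$. Hence
$$\|\nabla f(x)\|\ge c\quad\text{if }\|x\|>R\ \text{ or }\ \|y_+^{D+1}(U^\top x)\|<1.\tag{9}$$

Fix the harvest and the seed, and start from the empty state. Assign to a session of client $i$ the smallest $i$-closed state $\mathbf S$ containing the current state at its start. When the session ends, replace the current state by its union with $\mathbf S$.

Consider an ideal run that answers this session's queries using $\tilde F_i(\Pi_{X(\mathbf S)}U^\top x)$ in place of $\tilde F_i(U^\top x)$. Index sessions by client and starting slot. For a fixed $\mathbf S$, the restriction of $U$ to $X(\mathbf S)$ determines whether a given session occurs with assigned state $\mathbf S$. If it does, that restriction also determines its queries.

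Conditionally on this restriction, $U$ is uniform on $X(\mathbf S)^\perp$. Each such query with $\|x\|\le2R$ therefore satisfies
$$\mathbb E\operatorname{dist}(U^\top x,X(\mathbf S))^2\le\frac{4R^2d_0}{d-d_0}.$$
The same holds for the output and the final state. Queries with $\|x\|>2R$ reveal nothing about $U$.

The numbers of states, sessions and queries are bounded independently of $d$. For large $d$, all these distances are thus below $\varrho$ with probability at least $0.99$. The ideal and real runs then coincide by Lemma 7. If no leaf is open in the final state, (9) gives $\|\nabla f(\hat x)\|\ge c$.

Suppose instead that a leaf is open. Closing a state under a client of $I$ can open only spacer nodes. A client can therefore enter $S_a$ at an original node $a$ only through a session that starts once $a$ is open. Along the path to the leaf, every client of an original answer thus runs a whole session between the opening of its node and the opening of the child. So the run completes the original plan.

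Averaging over the harvest and the seed gives one fixed $U$ with the same probability guarantee. Rescaling the argument and the values to obtain smoothness $L$ and gap at most $\Delta$ turns the squared gradient bound into $cL\Delta/(\ell^5K)$. ∎

## Appendix D. Proof of Theorem 1(b)

By Theorem 2, it suffices to give a plan of cost at most $CTP^\star\sqrt\lambda$ and an event of probability at least $0.95$ on which no prompt schedule completes it.

### A. Typical Harvests

The *phase* of client $i$ at time $t$ is $\phi_i(t)=t-X_i(t)/b$. At a recharge, $t\equiv\phi_i(t)\pmod1$. For a given integer $1\le M\le T$, each of the following events has probability at least $0.99$.

**(E1)** On every subinterval of $[0,T]$ of length at most $M+1$, every phase varies by at most $C_4\sqrt{M\lambda/b}$. This follows from Bernstein's maximal inequality and $\lambda\le b$, with a union bound over clients and integer starting times.

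**(E2)** No client recharges twice within a quarter of a cycle. Indeed, a harvest of $b$ units in half a cycle has probability at most $e^{-cb}$, and $O(T)$ half-cycles suffice to cover all the intervals in question.

**(E3)** Let $\sigma_0=10^{-5}$, and suppose $N\ge C_5\lambda$. At every integer time, every arc of length $4\sigma_0$ in $\mathbb R/\mathbb Z$ contains at most $12\sigma_0N$ phases. Indeed, the phases are independent and uniform on a grid of $b$ points. Apply Chernoff's bound to $1/\sigma_0$ equally spaced arcs of length $5\sigma_0$.

### B. Latency and Depletion

A *delay round* has the single block $I$ and price $2$. It lasts at least $\delta$ cycles. Hence $\lfloor T/\delta\rfloor+1$ delay rounds cannot be completed, and they cost $O(T/\delta)$.

A *depletion pair* first names $m=\lceil N^{2/3}/8\rceil$ blocks of size at least $N/(4m)$. It then uses the answer as the single block of its second round. Both prices are $O(N^{1/3})$.

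Some client must run a session in each of the two rounds. By promptness and (E2), the pair lasts at least a quarter of a cycle. Thus $4T+1$ pairs cannot be completed, and they cost $O(TN^{1/3})$.

### C. Learning the Drifting Order

Fix integers $M,m\ge1$ and $n'\ge0$. Put $n=12000M$, and suppose $nm\le N/4$. Consider the following plan with two parts.

*Mapping.* In each of $n$ rounds, name $m$ blocks of size at least $N/(8m)$ among the clients of $I$ that have not yet been recorded. Record $\lceil m/2\rceil$ clients of the answer as a *bundle*. Follow each such round by $n'$ delay rounds.

*Probing.* Play $16n+1$ rounds, each with a single block that is a union of bundles. Identify each answer with its smallest client and that client's bundle. The first round offers all bundles.

To choose the later blocks, consider all colorings of the bundles with four colors and $n/4$ bundles per color. Give a coloring weight $2^{-k}$ if the probing answers so far have changed color $k$ times. Offer each bundle that meets two conditions:

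- it has been answered fewer than $64$ times;
- its color differs from that of the previous answer under at least half of the total weight.

Under every coloring, three quarters of the bundles differ in color from the previous answer. By Markov's inequality, at least $n/2$ bundles meet the second condition. At most $n/4$ fail the first. Hence at least $n/4$ bundles are offered, and the whole plan costs
$$O\big(M\,[\sqrt m+n'+N/(nm)]\big).\tag{10}$$

Each answer after the first multiplies the total weight by at most $3/4$. The final weight is at most $4^n(3/4)^{16n}\le2^{-4n}$. Therefore

$$\text{the probing answers change color at least }4n\text{ times under every coloring.}\tag{11}$$

**Lemma 8 (Duration).** Suppose (E1) holds and $\sigma\ge C_4\sqrt{M\lambda/b}+\delta$. No prompt schedule completes this plan within an interval of length at most $M$ if either

(i) $n'\ge2\sigma/\delta$, or

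(ii) $\sigma=\sigma_0$, $m\ge N/(8n)$ and (E3) holds.

*Proof.* Suppose the plan is completed in such an interval, starting at $t_0$. We may assume $\sigma\le1$, since otherwise the delay rounds in (i) already take too long. Let $\mathcal I_1,\dots,\mathcal I_n$ be the time intervals of the mapping rounds. They have positive lengths and disjoint interiors.

Sort the bundles by the left endpoints of these intervals modulo one, and color the four consecutive quarters. Place a *cut* at the first endpoint of each quarter. Call bundle $j$ *good* if $\mathcal I_j$ stays more than $\sigma$ from every cut modulo one, and *bad* otherwise.

By promptness and (E1), any two session starts of one client during the plan agree modulo one up to $\sigma$. So all sessions of a good bundle start in one open arc between cuts. Good bundles of different colors use different arcs.

If two consecutive probing answers are good bundles of different colors, a cut must pass between their session starts. This happens at most $4(M+1)\le8M$ times. Each bad bundle takes part in at most $128$ consecutive pairs. By (11),
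$$4n\le8M+128\cdot\#\{\text{bad bundles}\}.\tag{12}$$

The times within $\sigma$ of a cut are covered by at most $4(M+3)\le16M$ intervals of length $2\sigma$. At most $64M$ mapping intervals contain an endpoint of a covering interval. Every other bad bundle has its mapping interval inside a covering interval.

In case (i), mapping intervals are at least $2\sigma$ apart, so at most $16M$ lie inside covering intervals.

In case (ii), every client of such a bundle has its phase at time $\lfloor t_0\rfloor$ within $2\sigma_0$ of a cut. By (E3), there are at most $48\sigma_0N$ such clients. They form at most $96\sigma_0N/m\le768\sigma_0n$ bundles.

In either case the right side of (12) is at most $10248M+0.99n<2n$, a contradiction. ∎

When $M\le T$, it follows that $\lfloor T/M\rfloor+1$ successive copies of the plan cannot be completed. By (10), they cost
$$O\big(T\,[\sqrt m+n'+N/(nm)]\big).\tag{13}$$

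### D. Choice of Parameters

*The square-root term.* We claim that a cost of
$$O\big(T\sqrt\lambda\,\max\{1,\sqrt{N/b}\}\big)\tag{14}$$
always suffices. If $\delta>\sigma_0/2$ or $N<C_5\lambda$, one of the plans of Section D-B achieves it. Otherwise take
$$M=\lfloor c\min\{b/\lambda,N\}\rfloor,\qquad m=\lfloor N/(4n)\rfloor,\qquad n'=0.$$
For small $c$ and large $C_0,C_5$, we have $M,m\ge1$, and Lemma 8(ii) applies. Then (13) gives (14).

*The fifth-root term.* Suppose $P'=(N/(b\delta^2))^{1/5}$ is the smallest of the four terms. If $P'$ is below a large absolute constant, then $N/b\le C$ and (14) suffices. Otherwise take
$$M=\lceil N/P'^3\rceil,\qquad m=\lceil P'^2\rceil,\qquad\sigma=C_4\sqrt{M\lambda/b}+\delta,\qquad n'=\lceil2\sigma/\delta\rceil.$$
Since $P'\le N^{1/3}$ and $P'\le1/\delta$,
$$1\le N/P'^3=b(P'\delta)^2\le b\le T.$$
Thus $M\le T$, $nm\le N/4$, $N/(nm)\le P'$ and $n'\le CP'\sqrt\lambda$. Lemma 8(i) applies, and (13) is $O(TP'\sqrt\lambda)$.

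Whichever term is smallest, we have a plan of cost $O(TP^\star\sqrt\lambda)$ that no prompt schedule completes on an event of probability at least $0.97$. Theorem 2 and $\log N\le\lambda$ finish the proof. ∎

## Appendix E. Proofs of Corollary 1 and the Remark

*Corollary 1, upper bound.* Let $P=\lfloor\min\{1/\delta,\sqrt N\}\rfloor$. In each period, first charge for $8\lambda$ cycles. Then collect an exact gradient in one simultaneous session. Finally run $P$ stages of (1), each lasting one session and selecting every client independently with probability $P/N$. A period takes at most $10\lambda$ cycles.

The number of selections of a client in a period is binomial with mean at most one. By Chernoff bounds, with probability at least $0.99$, in every period each client harvests at least $4\lambda b$ units and needs at most $4\lambda$ sessions. So batteries of $O(b\lambda)$ units suffice. In the run without energy constraints, the estimation error is a martingale with second moment at most $(L\gamma)^2$. Apply Lemma 1 with $K\ge cTP/\lambda$.

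*Corollary 1, lower bound.* The plan of delay rounds does not use promptness and costs $O(T/\delta)$. Alternatively, use all singletons of $I$ as blocks. Such a round has price at most $2\sqrt N$ and requires at least $N/4$ sessions. By Markov's inequality, with probability at least $0.95$ the total energy pays for at most $40NT$ sessions. Then $161T$ such rounds cannot be completed. Apply Theorem 2 to the cheaper plan. ∎

*Remark.* Assumption 2 was used only for the first epoch when $P\ge1$, and for (E3). In both uses $\delta\le1/2$. By (3), after $b\lambda$ cycles the residues are jointly within total variation $0.01$ of independent uniform variables. The initial pause takes at most half of the horizon, so the upper bound holds.

For the lower bound, precede the plan by $O(b\lambda)$ depletion pairs, so that (E3) is needed only after time $b\lambda$. This adds $O(b\lambda N^{1/3})=O(T)$ to the cost. ∎
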